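# On the Order of Convergence of the Conjugate Gradient Reset Method with Inaccurate Linear Minimizations under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kawamura and Volz proved that the Fletcher–Reeves reset method, with a one-dimensional search of increasing accuracy, is $n$-step quadratically convergent for strongly convex functions. Here convexity is replaced by a local error bound at one accumulation point $z$ of the reset iterates. The Hessian at $z$ may be singular or indefinite, and $z$ need not be an isolated stationary point. The search must meet one further condition, which is automatic in the strongly convex case. If the Hessian is Lipschitz at $z$ and has $r\ge1$ distinct positive eigenvalues there, the first $k$ steps of a cycle are shown to have order $1+\lfloor k/r\rfloor$. A version for less accurate searches and Hölder continuous Hessians is included. For $r\ge2$ the exponent is the best possible in an estimate that is uniform in the starting point.

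## I. Introduction

The local theory of conjugate gradient methods with reset rests on the $n$-step quadratic estimate of Cohen [1]. It was extended to inaccurate one-dimensional searches by Klessig and Polak [2] for the Polak–Ribière method and by Kawamura and Volz [3] for the Fletcher–Reeves method. Further extensions are due to Lenard [4] and to Li and Tian [5], and a refinement from $O$ to $o$ at the same exponent is reported in [6, ch. 5]. These results assume a positive definite Hessian and give the exponent two. Ritter [7] obtained $(n+1)$-step cubic convergence by adding special steps built from $n$ earlier directions. Without resets, convergence is in general only linear [8], [9]. Our aim is to remove the definiteness assumption from the theorem of [3] and to find the order attained at every step of a cycle, without altering the recurrences.

Let $f:E_n\to E_1$ be twice continuously differentiable, with gradient $g(x)$ and Hessian $Q(x)$. Fix a reset period $q\ge1$ and put $I_q=\{0,q,2q,\dots\}$. Given $x_0$, the Fletcher–Reeves method [10] with reset generates

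$$x_{j+1}=x_j+\alpha_jp_j,\qquad \alpha_j>0, \tag{1.1}$$

$$p_j=\begin{cases}-g_j,& j\in I_q,\\[2pt] -g_j+\dfrac{\|g_j\|^2}{\|g_{j-1}\|^2}\,p_{j-1},& j\notin I_q,\end{cases} \tag{1.2}$$

where $g_j=g(x_j)$. If $g_j=0$, the method stops and all later iterates are taken to be $x_j$. The $q$ steps following a reset form a *cycle*.

In [3, Theorem 3.1], $f$ is three times continuously differentiable, $\mu I\le Q(x)\le\lambda I$ everywhere with $\mu>0$, and $q\ge n$. The conclusion is that the minimizer $z$ satisfies

$$\|x_{i+n}-z\|\le h\|x_i-z\|^2\qquad\text{for all large } i\in I_q. \tag{1.3}$$

We assume instead that the reset iterates have an accumulation point $z$ at which $Q$ is Hölder continuous with exponent $\nu\in(0,1]$, and near which $\|g\|$ bounds a multiple of the distance to the stationary points of the same value. For searches satisfying (2.1)–(2.3) below, we prove that $x_j\to z$ and

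$$\|x_{i+k}-z\|\le h\|x_i-z\|^{\,1+\nu\lfloor k/r\rfloor},\qquad 0\le k\le q, \tag{1.4}$$

for all large $i\in I_q$. Here $r$ is the number of distinct positive eigenvalues of $Q(z)$. If there are none, the method terminates.

Taking $\nu=1$ and $k=n\le q$ gives (1.3) without convexity. It gives more when $r\le n/2$, as happens when a sum of $m\le n/2$ independent squared residuals is driven to zero. Even under the hypotheses of [3], (1.4) raises the order of a full cycle from $2$ to at least $1+\lfloor q/n\rfloor$.

Two lines of earlier work are used. Error bounds as a substitute for strong convexity were developed by Luo and Tseng [11]. Rebjock and Boumal [12], [13] used them to obtain superlinear convergence of Newton-type methods to nonisolated minimizers, including trust-region methods with an inner linear conjugate gradient iteration. Like them, we exploit the fact that the gradient is almost orthogonal to the kernel of the Hessian. Second, Greenbaum [14] showed that a perturbed conjugate gradient recurrence is an exact one for a larger matrix with nearby eigenvalues. Chen [15], building on Paige [16], obtained a distance linear in the perturbation by using stacked copies of the original space. Lemma 3.1 is a form of their idea, proved directly for (1.2) and for indefinite matrices. Such a result does not give (1.4) by itself, since polynomial bounds say nothing when the spectrum contains zero.

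Section II describes the search and establishes convergence. Section III proves (1.4). Section IV shows that its exponent is attained for every $r\ge2$.

## II. A Convergent Implementation without Convexity

Fix $\nu\in(0,1]$ and constants $c_0,c_1>0$ and $c_2>1$. We require each step size to satisfy

$$f(x_j)-f(x_{j+1})\ge c_0\frac{\langle g_j,p_j\rangle^2}{\|p_j\|^2}, \tag{2.1}$$

$$|\langle g_{j+1},p_j\rangle|\le\Theta_j\|g_j\|^2,\qquad 0<\Theta_j<\min\{1,c_1\|p_j\|^\nu\}, \tag{2.2}$$

$$|f(x_j+\alpha p_j)-f(x_j)|\le c_2\,[f(x_j)-f(x_{j+1})],\qquad 0\le\alpha\le\alpha_j. \tag{2.3}$$

Condition (2.3) keeps a step from crossing a high ridge or a deep valley. It is used only to bound $\alpha_j$, and may be dropped if the step sizes are known to be bounded.

Under the hypotheses of [3], the search of [3, Sec. III] satisfies all three conditions. Its accuracy test, read with the absolute value as in [3, eq. (2.7)], is (2.2) with $\nu=c_1=1$. Its decrease test is $f(x_{j+1})\le f(x_j+\delta_jp_j)$, where $\delta_j=c\langle-g_j,p_j\rangle/\|p_j\|^2$ and $0<c<1/\lambda$. This gives (2.1) with $c_0=c/2$. By strong convexity, the decrease at any point of the step lies between $0$ and $\langle g_j,p_j\rangle^2/(2\mu\|p_j\|^2)$. Hence (2.3) holds with $c_2=1/(c\mu)$.

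The conditions can also be met without convexity. Put $\tau_j=\langle g_{j+1},p_j\rangle/\|g_j\|^2$. For $j\notin I_q$,

$$\langle-g_j,p_j\rangle=(1-\tau_{j-1})\|g_j\|^2, \tag{2.4}$$

so every $p_j$ is a descent direction. Suppose that $S(x_0)=\{x:f(x)\le f(x_0)\}$ is bounded, that $\|Q\|\le\lambda$ on its convex hull, and that $c_0<1/(2\lambda)$. Then $f(x_j+\alpha p_j)$ decreases strictly up to its first stationary point $\gamma^*>0$, by at least $\langle g_j,p_j\rangle^2/(2\lambda\|p_j\|^2)$. All step sizes near $\gamma^*$ therefore satisfy (2.1)–(2.3). A search converging to $\gamma^*$, as postulated in [3], reaches one in finitely many trials.

Now let $\{x_j\}$ be any sequence satisfying (1.1), (1.2), and (2.1)–(2.3), and let $z$ be an accumulation point of $\{x_i:i\in I_q\}$. One exists whenever $S(x_0)$ is bounded. By (2.1), $f(x_j)$ decreases to $f(z)$ and $g_i\to0$ along $I_q$. Thus $g(z)=0$.

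*Assumption H:* Let $Z=\{x:g(x)=0,\ f(x)=f(z)\}$. There are $M,\mu>0$ such that, for all $x$ near $z$,

$$\|Q(x)-Q(z)\|\le M\|x-z\|^\nu,\qquad \|g(x)\|\ge\mu\operatorname{dist}(x,Z). \tag{2.5}$$

The second inequality holds if $Q(z)$ is nonsingular. More generally, it holds if $z$ is a *Morse–Bott point*, meaning that the stationary points near $z$ form a $C^1$ manifold whose tangent space at $z$ is $\ker Q(z)$. Indeed, $f$ is constant on this manifold near $z$. If $\bar x$ is a point of it nearest to $x$, then $v=x-\bar x$ is normal to it at $\bar x$. Hence $v$ is almost orthogonal to $\ker Q(z)$ when $x$ is near $z$, while $g(x)=Q(z)v+o(\|v\|)$. At a local minimizer of a $C^2$ function, the error bound is equivalent to the local Polyak–Łojasiewicz inequality and to quadratic growth away from $Z$ [12].

Assumption H is in force throughout Sections II and III. Write $A=Q(z)$, let $A^+$ be its pseudoinverse, and let $\Pi$ be the orthogonal projector onto its range. Unless stated otherwise, constants, including $C$ and those in $O(\cdot)$, depend only on $f,z,q,\nu,c_0,c_1,c_2$. The value of $C$ may change between occurrences. Statements about $p_j$, $\alpha_j$, and $\tau_j$ refer to indices with $g_j\ne0$. Two lemmas prepare the convergence theorem.

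*Lemma 2.1:* For $x$ near $z$, with $g=g(x)$ and $\omega=\|x-z\|^\nu$,

$$\|g-\Pi g\|\le C\omega\|g\|, \tag{2.6}$$

$$\bigl|\,2[f(x)-f(z)]-\langle g,A^+g\rangle\,\bigr|\le C\omega\|g\|^2.\qquad\square \tag{2.7}$$

*Proof:* Let $\bar x$ be a point of $Z$ nearest to $x$, and put $v=x-\bar x$. Then $\|v\|\le\|g\|/\mu$. Since $z\in Z$, the segment from $\bar x$ to $x$ lies within $2\|x-z\|$ of $z$. Taylor's formula at $\bar x$ gives

$$g=Av+O(\omega\|v\|),\qquad 2[f(x)-f(z)]=\langle v,Av\rangle+O(\omega\|v\|^2).$$

The first relation yields (2.6). It also yields $\langle g,A^+g\rangle=\langle v,Av\rangle+O(\omega\|v\|^2)$, and (2.7) follows. Q.E.D.

*Lemma 2.2:* There is a constant $e_0>0$ such that, if $i\in I_q$ and $e=\|x_i-z\|\le e_0$, then for $i\le j<i+q$,

$$\|x_j-z\|\le Ce,\qquad \|p_j\|\le C\|g_j\|,\qquad \langle-g_j,p_j\rangle\ge\tfrac12\|g_j\|^2, \tag{2.8}$$

$$C^{-1}\|g_j\|^2\le f(x_j)-f(x_{j+1})\le f(x_j)-f(z)\le C\|g_j\|^2, \tag{2.9}$$

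$$\|x_{j+1}-x_j\|\le C\|g_j\|,\qquad \|g_{j+1}\|\le C\|g_j\|,\qquad |\tau_j|\le Ce^\nu.\qquad\square \tag{2.10}$$

*Proof:* We use induction on $j$, enlarging $C$ and reducing $e_0$ at each of the $q$ stages. For $j=i$, (2.8) is immediate.

Suppose that (2.8) holds at $j$. Then $\|g_j\|$ and $\|p_j\|$ are $O(e)$. The three inequalities of (2.9) follow, in order, from (2.1), from $f(x_{j+1})\ge f(z)$, and from (2.7).

Let $\phi(\alpha)=f(x_j+\alpha p_j)-f(x_j)$. By (2.3) and (2.9), there is a constant $C_1$ with $|\phi|\le C_1\|g_j\|^2$ on $[0,\alpha_j]$. Put $a=10C_1+2$. For $0\le\alpha\le a$ the point $x_j+\alpha p_j$ is within $O(e)$ of $z$, so

$$\phi(\alpha)=\alpha\langle g_j,p_j\rangle+\tfrac12\alpha^2\langle p_j,Ap_j\rangle+O(e^\nu\|g_j\|^2).$$

If $\alpha_j\ge a$, it follows that

$$(5C_1+1)\|g_j\|^2\le a|\langle g_j,p_j\rangle|\le|4\phi(a/2)-\phi(a)|+Ce^\nu\|g_j\|^2\le(5C_1+Ce^\nu)\|g_j\|^2.$$

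This is impossible for small $e_0$. Hence $\alpha_j<a$, which gives the first two bounds in (2.10). The third follows from (2.2).

Finally, $\|x_{j+1}-z\|\le Ce$. If $j+1\notin I_q$, then

$$\|p_{j+1}\|\le\|g_{j+1}\|\left(1+\frac{\|g_{j+1}\|\,\|p_j\|}{\|g_j\|^2}\right)\le C\|g_{j+1}\|.$$

Together with (2.4) and $|\tau_j|\le\frac12$, this proves (2.8) at $j+1$. Q.E.D.

The convergence theorem now follows by the usual finite-length argument (cf. [17]).

*Theorem 2.1:* Under (2.1)–(2.3) and Assumption H, the whole sequence $\{x_j\}$ converges to $z$. There is a constant $e_1>0$ such that, if $i\in I_q$ and $\|x_i-z\|\le e_1$, then Lemma 2.2 applies to every cycle from $i$ on, and

$$\|x_j-z\|\le C\|g_j\|\qquad\text{for all } j\ge i.\qquad\square \tag{2.11}$$

*Proof:* Put $D_j=[f(x_j)-f(z)]^{1/2}$. In any cycle to which Lemma 2.2 applies, (2.9) and (2.10) give

$$D_{j+1}\le\theta D_j,\qquad \|x_{j+1}-x_j\|\le CD_j,$$

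with a constant $\theta<1$. Also $D_i\le C\|x_i-z\|$. As long as the lemma applies, the iterates therefore stay within

$$\|x_i-z\|+CD_i/(1-\theta)\le C'\|x_i-z\|$$

of $z$. With $e_1=e_0/C'$, induction over the cycles shows that it applies to all of them.

An index $i$ with $\|x_i-z\|\le e_1$ exists because $z$ is an accumulation point of the reset iterates. The sequence thus has finite length, and its limit is $z$. Summing the steps from $j$ on gives $\|x_j-z\|\le CD_j/(1-\theta)$, and (2.11) follows from (2.9). Q.E.D.

## III. Higher Order Convergence of the Conjugate Gradient Reset Method

The proofs in [1] and [3] compare a cycle with the conjugate gradient iteration for a quadratic model of $f$. That comparison has an error of second order, so it cannot reveal a higher order. We use instead a quadratic form on a space of sequences, for which the computed coefficients are exact.

The next lemma is purely algebraic. Its matrix and vectors need not be those of Section II.

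*Lemma 3.1:* Let $A$ be symmetric and invertible on a Euclidean space $V$, with a nonempty set $\Lambda$ of positive eigenvalues. Let $k\ge1$ and $W\ge1$. There are $\epsilon_0,K>0$, depending only on $A,k,W$, with the following property.

Let $g_0,\dots,g_k$ be nonzero vectors of $V$, and define

$$\rho_j=\|g_j\|^2,\qquad d_j=-\sum_{m=0}^{j}\frac{g_m}{\rho_m},\qquad y_j=g_{j+1}-g_j.$$

Suppose that $0\le\epsilon\le\epsilon_0$, and that for each $j<k$ there is an $\alpha_j>0$ with

$$\|g_{j+1}\|\le W\|g_j\|,\qquad |\langle g_{j+1},d_j\rangle|\le\epsilon,\qquad \|\alpha_j^{-1}y_j-\rho_jAd_j\|\le\epsilon\|g_j\|. \tag{3.1}$$

Then every real polynomial $P$ of degree at most $k$ with $P(0)=1$ satisfies

$$\langle g_k,A^{-1}g_k\rangle\le K\|g_0\|^2\max_{\operatorname{dist}(t,\Lambda)\le K\epsilon}P(t)^2+K\epsilon\|g_k\|^2.\qquad\square \tag{3.2}$$

*Proof:* In this proof constants depend only on $A,k,W$. Put $d_{-1}=0$. By (3.1), $\|d_{j-1}\|$ and $\|d_j\|$ are at most $C/\|g_j\|$. For $j<k$,

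$$\sigma_j:=\langle y_j,d_j\rangle=1+\langle g_{j+1},d_j\rangle-\langle g_j,d_{j-1}\rangle=1+O(\epsilon),$$

$$Ad_j=\frac{y_j}{\alpha_j\rho_j}+\eta_j,\qquad \|\eta_j\|\le\frac{\epsilon}{\|g_j\|}. \tag{3.3}$$

Taking the inner product of (3.3) with $\rho_jd_j$ shows that $1/\alpha_j\le C$ when $\epsilon_0$ is small.

*1) The quadratic forms.* For $0\le j\le k$, let $\mathcal H_j$ be the Hilbert space of elements

$$X=(\xi_0,\dots,\xi_{j-1};\,u_0,u_1,\dots),\qquad \xi_m\in E_1,\quad u_l\in V,$$

with

$$\|X\|^2=\sum_{m<j}\frac{\xi_m^2}{\rho_m}+\sum_{l\ge0}\|u_l\|^2<\infty.$$

For any scalar sequence write $\Delta a_l=a_{l+1}-a_l$. Given $X\in\mathcal H_j$, set

$$a_l=\langle g_j,u_l\rangle,\qquad \xi_j=a_0,\qquad w_l=u_l+(\Delta a_l)d_{j-1},$$

and define the bounded quadratic form

$$F_j(X)=\sum_{m<j}\frac{(\xi_{m+1}-\xi_m)^2}{\alpha_m\rho_m}+\sum_{l\ge0}\langle w_l,Aw_l\rangle. \tag{3.4}$$

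The operator of $F_0$ is $A\oplus A\oplus\cdots$, which has the same spectrum as $A$.

*2) Comparison of successive forms.* For $j<k$, map $X\in\mathcal H_j$ to

$$X'=(\xi_0,\dots,\xi_{j-1},a_0;\,u'_0,u'_1,\dots)\in\mathcal H_{j+1},\qquad u'_l=u_l+(\Delta a_l)\frac{g_j}{\rho_j}.$$

The components of $u_l$ orthogonal to $g_j$ are unchanged, and $\langle g_j,u'_l\rangle=a_{l+1}$. The map is therefore an isometry onto $\mathcal H_{j+1}$.

Put $b_l=\langle g_{j+1},u'_l\rangle$ and $s_l=b_l-a_l$. Let $w'_l=u'_l+(\Delta b_l)d_j$ be the vectors occurring in $F_{j+1}(X')$. Since $d_{j-1}=d_j+g_j/\rho_j$, we have $w_l=u'_l+(\Delta a_l)d_j$. Consequently

$$w'_l=w_l+(\Delta s_l)d_j,\qquad \langle y_j,w_l\rangle=b_l-a_{l+1}+\sigma_j\Delta a_l=s_l+(\sigma_j-1)\Delta a_l.$$

The first sum in (3.4) gains the term $s_0^2/(\alpha_j\rho_j)$. Expanding the second sum and using (3.3), we find

$$\begin{aligned}F_{j+1}(X')-F_j(X)={}&\frac1{\alpha_j\rho_j}\Bigl[s_0^2+\sum_l\bigl(2s_l\Delta s_l+(\Delta s_l)^2\bigr)\Bigr]\\&+\frac{\sigma_j-1}{\alpha_j\rho_j}\sum_l\bigl(2\Delta a_l\,\Delta s_l+(\Delta s_l)^2\bigr)\\&+\sum_l\bigl(2\Delta s_l\langle\eta_j,w_l\rangle+(\Delta s_l)^2\langle\eta_j,d_j\rangle\bigr).\end{aligned} \tag{3.5}$$

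The first line vanishes, because $2s_l\Delta s_l+(\Delta s_l)^2=s_{l+1}^2-s_l^2$. The $\ell^2$ norms of $(a_l)$ and $(s_l)$ are at most $C\|g_j\|\|X\|$, and that of $(w_l)$ is at most $C\|X\|$. The other two lines are therefore $O(\epsilon\|X\|^2)$.

Let $\mathcal A$ be the self-adjoint operator of $F_k$. After the $k$ isometries are composed, $\mathcal A$ differs from $A\oplus A\oplus\cdots$ by $O(\epsilon)$ in norm. Hence its spectrum lies within $C\epsilon$ of that of $A$. For small $\epsilon_0$ it is invertible, with $\|\mathcal A^{-1}\|\le C$.

*3) A minimum property.* For $0\le j\le k$, let $G_j\in\mathcal H_k$ represent the functional $\xi_j$. Then $\|G_j\|=\|g_j\|$. The elements $G_0,\dots,G_{k-1}$ span the subspace $\mathcal K$ on which all $u_l$ vanish, and $G_k\perp\mathcal K$. By (3.4), $F_k\ge0$ on $\mathcal K$.

For $j<k$, let $U_j\in\mathcal K$ have $\xi_0=\dots=\xi_j=1$ and all other coordinates zero. Polarizing (3.4) gives

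$$\mathcal AU_j=\frac{G_j-G_{j+1}}{\alpha_j\rho_j}.$$

The elements $U_0,\dots,U_j$ span the same space as $G_0,\dots,G_j$. It follows that $\mathcal A^jG_0\in\mathcal K$ for $j<k$, and that $G_0-G_k\in\mathcal A\mathcal K$. Thus $P(\mathcal A)G_0=G_k+\mathcal AU$ for some $U\in\mathcal K$, and

$$\langle P(\mathcal A)G_0,\mathcal A^{-1}P(\mathcal A)G_0\rangle=\langle G_k,\mathcal A^{-1}G_k\rangle+F_k(U)\ge\langle G_k,\mathcal A^{-1}G_k\rangle.$$

The left side is the integral of $P(t)^2/t$ against a spectral measure of mass $\|g_0\|^2$. The negative part of the spectrum contributes a nonpositive amount. Therefore

$$\langle G_k,\mathcal A^{-1}G_k\rangle\le C\|g_0\|^2\max_{\operatorname{dist}(t,\Lambda)\le C\epsilon}P(t)^2. \tag{3.6}$$

*4) Return to $V$.* Put $\tau=\langle g_k,d_{k-1}\rangle$ and $\zeta=\langle g_k,A^{-1}g_k\rangle/(1-\tau)$. Define $Y\in\mathcal H_k$ by

$$\xi_0=\dots=\xi_{k-1}=\zeta,\qquad u_0=A^{-1}g_k+\zeta d_{k-1},\qquad u_l=0\quad(l\ge1).$$

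For this element $\xi_k=\zeta$, $w_0=A^{-1}g_k$, and $w_l=0$ for $l\ge1$. So for any $X\in\mathcal H_k$, with associated sequence $(a_l)$,

$$\langle\mathcal AY,X\rangle=a_0+\tau(a_1-a_0).$$

Hence $\|\mathcal AY-G_k\|\le2\epsilon\|g_k\|$, and

$$\langle G_k,\mathcal A^{-1}G_k\rangle=\zeta+O(\epsilon\|g_k\|^2)=\langle g_k,A^{-1}g_k\rangle+O(\epsilon\|g_k\|^2).$$

With (3.6) this proves (3.2). Q.E.D.

We can now prove the main result.

*Theorem 3.1—($k$-Step Convergence of Order $1+\nu\lfloor k/r\rfloor$):* Let $f$ be twice continuously differentiable. Let $\{x_j\}$ be generated by (1.1) and (1.2), with step sizes satisfying (2.1)–(2.3). Suppose that Assumption H holds at an accumulation point $z$ of $\{x_i:i\in I_q\}$, and let $r$ be the number of distinct positive eigenvalues of $Q(z)$.

Then $x_j\to z$. If $r=0$, the method terminates at $z$. If $r\ge1$, there are $e_*,h\in(0,\infty)$, depending only on $f,z,q,\nu,c_0,c_1,c_2$, such that

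$$\|x_{i+k}-z\|\le h\|x_i-z\|^{\,1+\nu\lfloor k/r\rfloor},\qquad 0\le k\le q, \tag{3.7}$$

for every $i\in I_q$ with $\|x_i-z\|\le e_*$. $\square$

*Proof:* Convergence is Theorem 2.1. Let $e=\|x_i-z\|\le e_1$ be small, and renumber so that $i=0$. By Lemma 2.2, the points $x_0,\dots,x_q$ are within $Ce$ of $z$. By Theorem 2.1, (2.9) holds at $j=q$ as well. Combining (2.7) and (2.9), we obtain for small $e$

$$\langle g_k,A^+g_k\rangle\ge C^{-1}\|g_k\|^2,\qquad 0\le k\le q. \tag{3.8}$$

If $r=0$, the left side is nonpositive, so $g_k=0$ and the method terminates.

Let $r\ge1$ and $1\le k\le q$. In view of (2.11) we may suppose that $g_0,\dots,g_k$ are nonzero. For $j<k$, (1.2) gives

$$d_j:=\frac{p_j}{\|g_j\|^2}=-\sum_{m=0}^j\frac{g_m}{\|g_m\|^2}.$$

Let $Q_j$ be the average of $Q$ over the segment from $x_j$ to $x_{j+1}$. Then

$$\alpha_j^{-1}(g_{j+1}-g_j)=\|g_j\|^2Q_jd_j,\qquad \|Q_j-A\|\le Ce^\nu. \tag{3.9}$$

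We remove the kernel of $A$ by projection. Set

$$\hat g_j=\Pi g_j,\qquad \hat d_j=-\sum_{m=0}^j\frac{\hat g_m}{\|\hat g_m\|^2}.$$

By (2.6), $\|\hat g_j-g_j\|\le Ce^\nu\|g_j\|$. This error is relative to the current gradient, however small that has become during the cycle. In particular $\hat g_j\ne0$. By (2.10), $\|g_j\|\le C\|g_m\|$ for $m\le j$, so

$$\|\hat d_j-d_j\|\le\sum_{m=0}^j\frac{\|\hat g_m-g_m\|}{\|\hat g_m\|\,\|g_m\|}\le\frac{Ce^\nu}{\|g_j\|}.$$

Using (2.10) again, and applying $\Pi$ to (3.9), we get

$$\|\hat g_{j+1}\|\le C\|\hat g_j\|,\qquad \langle\hat g_{j+1},\hat d_j\rangle=\tau_j+O(e^\nu)=O(e^\nu),$$

$$\alpha_j^{-1}(\hat g_{j+1}-\hat g_j)=\|\hat g_j\|^2A\hat d_j+O(e^\nu\|\hat g_j\|).$$

Thus Lemma 3.1 applies to the $\hat g_j$ on $V=\operatorname{range}A$, with $\epsilon=Ce^\nu$. Choose

$$P(t)=\prod_{\theta\in\Lambda}(1-t/\theta)^{\lfloor k/r\rfloor}.$$

Its degree is at most $k$, and $|P(t)|\le C\epsilon^{\lfloor k/r\rfloor}$ within distance $K\epsilon$ of $\Lambda$. By (3.2) and (3.8),

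$$\|g_k\|^2\le Ce^{2\nu\lfloor k/r\rfloor}\|g_0\|^2+Ce^\nu\|g_k\|^2.$$

For small $e_*$ the last term is absorbed on the left. Since $\|g_0\|\le Ce$, (2.11) gives (3.7). Q.E.D.

The theorem of [3] is contained in the case $\nu=1$, $k=n$. We record two consequences outside its hypotheses.

*Corollary 3.1:* Let $f$ be three times continuously differentiable, let $q\ge n$, and let (2.1)–(2.3) hold with $\nu=1$.

1) Suppose that $S(x_0)$ is bounded and that all stationary points in it are Morse–Bott points. Then $\{x_j\}$ converges to a stationary point $z$, and (1.3) holds.

2) Suppose that $f=\frac12\|R\|^2$, where $R:E_n\to E_m$ is three times continuously differentiable. Suppose also that the reset iterates accumulate at a zero $z$ of $R$ where $R'(z)$ has rank $m$. Then $x_j\to z$ and, for all large $i\in I_q$,

$$\|x_{i+n}-z\|\le h\|x_i-z\|^{\,1+\lfloor n/m\rfloor}.\qquad\square$$

*Proof:* In 1), an accumulation point exists, Assumption H holds there, and $r\le n$. In 2), the stationary points near $z$ are the zeros of $R$. They form a manifold with tangent space $\ker R'(z)$ at $z$, and $Q(z)=R'(z)^TR'(z)$. So $z$ is a Morse–Bott point with $1\le r\le m$. Theorem 3.1 gives both statements. Q.E.D.

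## IV. Sharpness of the Order

We show that the exponent in (3.7) is attained, even for strongly convex functions and exact searches. Before the first reset, an exact step acts on the *state* $(x,d)=(x_j,d_{j-1})$, with $d_{-1}=0$, by

$$d'=d-\frac{g(x)}{\|g(x)\|^2},\qquad x'=x+\gamma d',\qquad \langle g(x'),d'\rangle=0. \tag{4.1}$$

For a quadratic function this map has invariants. They come from a matrix refactorization of the kind used by Moser and Veselov [18]. We use them to quantify the lasting effect of a wrong initial direction, which was observed in [8] and [9].

*Lemma 4.1:* Let $g(x)=Ax$ with $A$ positive definite, and put $B(x,d)=I-2d(Ax)^T$. If $x\ne0$ and $\langle Ax,d\rangle=0$, then the step (4.1) preserves the eigenvalues of $B^TAB$. $\square$

*Proof:* Write $g=Ax$, $g'=Ax'$, and $y=g'-g$. Then $\langle y,d'\rangle=1$, so $y=Ad'/\langle d',Ad'\rangle$. The matrix $H=I-2gg^T/\|g\|^2$ is orthogonal. The matrix $J=I-2d'y^T$ satisfies $J^TAJ=A$ and $Jd'=-d'$. Multiplication gives

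$$B(x,d)H=I+2d'g^T=JB(x',d').$$

Hence $B(x',d')^TAB(x',d')=H^TB(x,d)^TAB(x,d)H$. Q.E.D.

*Theorem 4.1—(Sharpness):* Let $n\ge r\ge2$ and $0<\nu\le1$. There are a unit vector $\bar x_0$ and a strongly convex $C^2$ function $f$ on $E_n$, with bounded Hessian and minimizer $0$, having the following properties. Assumption H holds at $0$, and $Q(0)$ has $r$ distinct eigenvalues. For every $q$, the method with exact searches, started at $x_0=t\bar x_0$, satisfies

$$0<\lim_{t\downarrow0}\frac{\|x_k\|}{\|x_0\|^{1+\nu\lfloor k/r\rfloor}}<\infty,\qquad 0\le k\le q. \tag{4.2}$$

If $\nu=1$, $f$ may be taken infinitely differentiable. $\square$

*Proof:* Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ have distinct positive entries. It suffices to treat $n=r$. Further variables can be added through a term $\frac12\lambda_1\|\cdot\|^2$ and started at zero.

Call a vector *full* if none of its coordinates vanishes. Apply (4.1) to $\frac12\langle x,Ax\rangle$ from $(\bar x,0)$, with $\bar x$ full. This is the linear conjugate gradient method. Its gradients $\bar g_0,\dots,\bar g_{r-1}$ are nonzero and orthogonal, and $\bar g_r=0$.

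The last direction $\bar d=d_{r-1}$ is nonzero and, by conjugacy, orthogonal to $A\bar g_0,\dots,A^{r-1}\bar g_0$. It is full. Indeed, if one coordinate vanished, the remaining $r-1$ numbers $\lambda_l\bar g_0(l)\bar d(l)$ would solve a nonsingular homogeneous Vandermonde system, forcing $\bar d=0$.

*1) The function.* Fix a full unit vector $\bar x_0$, with linear conjugate gradient iterates $\bar x_1,\dots,\bar x_r=0$. Since $r\ge2$, there is a full vector $u_0\perp A\bar x_0$. The vectors $\bar x_0,\dots,\bar x_{r-1}$ are independent, so there is a vector $b$ with $\langle b,\bar x_0\rangle=1$ and $\langle b,\bar x_j\rangle=0$ for $j\ge1$. Put

$$\psi(x)=\|x\|^{\nu-1}\langle b,x\rangle^2\langle w,x\rangle,\qquad \psi(0)=0.$$

This function is homogeneous of degree $2+\nu$ and smooth away from $0$. It is therefore $C^2$, with Hessian $O(\|x\|^\nu)$. For $\nu=1$ it is a polynomial. Its gradient vanishes at $\bar x_1,\dots,\bar x_r$, and

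$$\nabla\psi(\bar x_0)=w+\langle w,\bar x_0\rangle\bigl(2b+(\nu-1)\bar x_0\bigr).$$

This linear function of $w$ has determinant $2+\nu$. We may thus choose $w$ so that

$$\nabla\psi(\bar x_0)=-\|A\bar x_0\|^2u_0. \tag{4.3}$$

Let $\chi$ be smooth, compactly supported, and equal to $1$ near $0$. Define

$$f(x)=\tfrac12\langle x,Ax\rangle+\chi(x/\delta)\psi(x).$$

The Hessian of the second term is uniformly $O(\delta^\nu)$. For small fixed $\delta$, $f$ has the stated convexity and smoothness.

*2) A block of $r$ steps.* Let $X(x,d,\eta)$ and $D(x,d,\eta)$ be the two components of the state after $r$ steps (4.1) for

$$f_\eta(x)=\tfrac12\langle x,Ax\rangle+\eta\psi(x).$$

By the implicit function theorem, these and all intermediate states are $C^1$ near $(\bar x,0,0)$ for any full $\bar x$. Moreover $X(x,0,0)=0$ for all $x$ near $\bar x$.

Let $u$ be full with $u\perp A\bar x$, and put

$$\bar x'=\partial_dX(\bar x,0,0)\,u,\qquad u'=D(\bar x,0,0).$$

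We have seen that $u'$ is full. Apply Lemma 4.1 to the $r$ steps from $(\bar x,\epsilon u)$ with $\eta=0$. The final state is $(\epsilon\bar x'+o(\epsilon),\,u'+o(1))$. The eigenvalues of $A$ are simple, so for small $\|x\|\|d\|$ those of $B^TAB$ are

$$\lambda_l-4\lambda_l^2\,x(l)\,d(l)+O(\|x\|^2\|d\|^2).$$

Comparing the terms of order $\epsilon$ gives

$$\bar x'(l)\,u'(l)=\bar x(l)\,u(l),\qquad l=1,\dots,r. \tag{4.4}$$

Thus $\bar x'$ and $u'$ are again full, and $u'\perp A\bar x'$.

We also have

$$\partial_\eta X(\bar x_0,0,0)=\partial_dX(\bar x_0,0,0)\,u_0. \tag{4.5}$$

To see this, differentiate (4.1) at $\eta=0$. The parameter enters only through the values of $\nabla\psi$ at the unperturbed iterates, and all but the first of these vanish. By (4.3) and $u_0\perp A\bar x_0$, the first changes $d_0$ by $\eta u_0+o(\eta)$. To first order this is the effect of taking $d_{-1}=\eta u_0$.

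*3) Iteration of the blocks.* Run (4.1) for $f$ from $(t\bar x_0,0)$. The scaling $(x,d)\mapsto(x/s,sd)$ converts steps for $f$ into steps for $f(s\,\cdot)/s^2$. On any bounded set this function equals $f_\eta$ with $\eta=s^\nu$, once $s$ is small.

Put $\epsilon=t^\nu$ and $s_m=t\epsilon^m$. We claim that for each $m\ge1$ there are full vectors $\bar x$ and $u$, with $u\perp A\bar x$, such that

$$x_{mr}/s_m\to\bar x,\qquad s_md_{mr-1}/\epsilon\to u\qquad(t\downarrow0). \tag{4.6}$$

For $m=1$ we have $x_r/t=X(\bar x_0,0,\epsilon)$ and $td_{r-1}=D(\bar x_0,0,\epsilon)$. The claim follows from (4.4) and (4.5).

Suppose that it holds for some $m\ge1$. At scale $s_m$ the parameter is $\eta=\epsilon^{1+m\nu}=o(\epsilon)$. Since $X$ is $C^1$ and $X(x,0,0)=0$,

$$x_{(m+1)r}/s_m=\epsilon\bar x'+o(\epsilon),\qquad s_md_{(m+1)r-1}\to u'.$$

By (4.4), this is the claim for $m+1$.

Finally, let $m\ge0$ and $0\le j<r$. Then $x_{mr+j}/s_m$ tends to the $j$th linear conjugate gradient iterate from a full vector, which is nonzero. Since $s_m=t^{1+\nu m}$, (4.2) follows. Q.E.D.

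## V. Conclusion

The $n$-step quadratic convergence of the Fletcher–Reeves reset method does not require convexity, a nonsingular Hessian, or an isolated solution. Under Assumption H and the search conditions (2.1)–(2.3), every $r$ steps of a cycle raise the order by $\nu$, with no intervening reset and no knowledge of $r$. The gain can also be spent on a cheaper search. For $q\ge n$, a tolerance of order $\|p_j\|^{\nu}$ with $\nu=1/\lfloor n/r\rfloor$ still gives (1.3).

Some limits should be noted. The constants are not explicit and depend on $q$ and on the spectrum of $Q(z)$. The limit is stationary but need not be a minimizer. When $\nu=1$, $r=n$, and $n\le q<2n$, the exponent for a full cycle remains two. For $n\ge2$, Theorem 4.1 shows that this is unavoidable in a bound uniform in the starting point, though it does not exclude faster convergence along an individual sequence. Finally, the proofs rely on the Fletcher–Reeves coefficient, through the expression of $p_j/\|g_j\|^2$ as a sum, and no claim is made for other conjugate gradient formulas.
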